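# The Exact Price of Truncating the Discrete Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated mechanism redraws its noise until the output is valid. For continuous Gaussian noise and a convex set of valid outputs, this costs no privacy. Published counts, however, must be integers that satisfy linear equations and inequalities. We determine the cost of truncating the discrete Gaussian mechanism for every such system of constraints. At integer orders, Rényi differential privacy (RDP) degrades in the worst case by exactly the factor $g$, the largest entry of a vector in the Graver basis of the system. So truncation is free if and only if $g=1$, which holds for hierarchical counts, two-way tables and network flows of every size. For general $g$, multiplying the usual variance by $1+g\sqrt\rho$ gives $\rho$-zero-concentrated differential privacy. Finally, the better of this mechanism and the truncated discrete Laplace mechanism has optimal noise variance, up to an absolute constant, among all independent and identically distributed integer noises.

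## 1 Introduction

Differential privacy [10] protects individuals by randomizing the statistics computed from their data. Most deployments add Laplace or Gaussian noise, and they often account for the loss with RDP [21] or zero-concentrated differential privacy (zCDP) [4]. For counts, the standard Gaussian mechanism is the discrete one [5], which was used in the 2020 United States Census [1].

Noisy counts are usually not a valid table. Cells can be negative, parts can fail to add up to their totals, and totals that must be published exactly are disturbed. One remedy is to repair the table by optimization [1], but the law of the repaired table is hard to describe. Another is to condition on validity, which leaves an explicit likelihood [13]. Conditioning is not post-processing, because the probability of a valid output depends on the data.

Fu, Sun, Liu and Chen [12] asked when conditioning preserves RDP. They showed that it does for scalar Gaussian noise on any interval, and they also treated Laplace noise on certain intervals. For continuous Gaussian noise the question is settled in all dimensions, since the theorems of Gopi et al. [14, 15] cover every convex body. Hu et al. [18] give per-instance refinements for boxes.

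Less is known for counts. A pure $\epsilon$-DP mechanism loses at most a factor of two under conditioning [13] (see also [17]), but Gaussian noise has no pure guarantee to start from. Dharangutte et al. [9] treat equations by drawing noise from a sublattice, which does not handle inequalities such as nonnegativity. The continuous theorems do not apply either, because the integer points of a polytope can be far apart.

This paper answers the question for all integer linear constraints. The answer depends on one number, the Graver norm $g$ of the system, and otherwise not on the dimension. The contributions are as follows.

- **The exact price.** Truncation multiplies the RDP guarantee at integer orders by at most $g$. For every system, no smaller factor is valid (Theorem 3.1).
- **Calibration.** A variance inflation of $1+g\sqrt\rho$ gives $\rho$-zCDP (Theorem 4.1). For inequality systems and unit sensitivity, the worst-case RDP at every order $\alpha$ and scale $\sigma$ is $\Theta\big(\alpha/\sigma^2+\min\{\alpha g^2/\sigma^4,\ g/\sigma^2\}\big)$ (Theorem 4.2).
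- **The best noise.** Suppose one person changes at most $k$ counts by one. The least noise variance that gives $\rho$-zCDP on all systems of Graver norm at most $g$ is $\Theta\big(\frac k\rho\min\{1+g\sqrt\rho,\ k\}\big)$ for $\rho\le1$. Gaussian noise attains the first term and Laplace noise the second (Theorem 5.1).

The main tool, Theorem 3.3, bounds Gaussian normalizing constants at any variance by their behavior as the variance tends to zero. Its proof pairs two samples and conditions on their sum. This rotation is classical for Gaussians [20, 22], and Csikvári and Imolay [7] use a closely related squaring argument for Eulerian orientations.

For totally unimodular systems, our inequality (5) is a weighted midpoint form of the log-concavity that Barvinok asked about for contingency tables [3]. Log-concavity for such polytopes is the subject of recent work by Leake and Mohammadi Yekta [19], and we claim no priority for that case of the inequality. Our subject is arbitrary systems, where log-concavity fails and the size of the failure determines the privacy loss.

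## 2 Preliminary Knowledge

### 2.1 Differential Privacy and Rényi Differential Privacy

**Definition 2.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighboring datasets $D,D'$ and all events $S$.

**Definition 2.2 (RDP and zCDP [21, 4]).** For $\alpha>1$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_xP(x)^\alpha Q(x)^{1-\alpha}.$$
A mechanism is $(\alpha,R)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le R$ for all neighbors. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$.

**Lemma 2.3 (Standard facts [24, 21, 4]).** The divergence $D_\alpha$ is nondecreasing in $\alpha$, is at least the Kullback–Leibler divergence, and does not increase under post-processing. An $(\alpha,R)$-RDP mechanism is $\big(R+\frac{\ln(1/\delta)}{\alpha-1},\delta\big)$-DP. An $(\epsilon,0)$-DP mechanism is $\frac{\epsilon^2}2$-zCDP.

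**Definition 2.4 (Discrete Gaussian mechanism [5]).** The law $N_{\mathbb Z}(0,\sigma^2)$ gives each integer $t$ mass proportional to $e^{-t^2/2\sigma^2}$. For a query $f$ with values in $\mathbb Z^n$, the mechanism adds independent noise $N_{\mathbb Z}(0,\sigma_i^2)$ to coordinate $i$. We write
$$\langle x,y\rangle=\sum_i\frac{x_iy_i}{\sigma_i^2},\qquad \|x\|^2=\langle x,x\rangle,\qquad \rho_0=\sup_{D,D'\text{ neighbors}}\tfrac12\|f(D)-f(D')\|^2 .$$

We assume $0<\rho_0<\infty$. Without truncation the mechanism is $\rho_0$-zCDP, and the noise in coordinate $i$ has variance at most $\sigma_i^2$ [5].

### 2.2 Integer Constraints

**Definition 2.5 (Constraint system).** A *system* is a pair $(E,A)$ of integer matrices with $n$ columns. The rows of $A$ include those of the identity, $E$ may have no rows, and the lattice $L=\{z\in\mathbb Z^n:Ez=0\}$ is nonzero. A *truncation set* of the system is a nonempty set
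$$K=\{x\in\mathbb Z^n:\ Ex=c,\ \ a\le Ax\le b\}.$$
Entries of $a$ and $b$ may be infinite.

The set $K$ is public. If it encodes exactly published statistics, we compare only datasets that share those statistics, as in [13, 9].

**Definition 2.6 (Graver norm [16]).** For $h,z\in L$, write $h\sqsubseteq z$ if every $(Ah)_j$ lies between $0$ and $(Az)_j$, endpoints included. A nonzero $z\in L$ is *primitive* if $h\sqsubseteq z$ implies $h\in\{0,z\}$. The primitive vectors form a finite set, the Graver basis. The *Graver norm* is
$$g=\max\{|z_i|:\ z\text{ primitive},\ 1\le i\le n\}.$$

Every $z\in L$ is a sum of primitive vectors $h\sqsubseteq z$. Indeed, $\sqsubseteq$ is transitive, and a nonzero $z$ that is not primitive splits as $h+(z-h)$, with both parts below $z$ and of smaller $\ell_1$-norm.

## 3 Truncated Discrete Gaussian Mechanism

This section describes the mechanism and finds its worst-case RDP at integer orders.

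### 3.1 Algorithm Description

> **Algorithm 1: Truncated discrete Gaussian mechanism**
>
> **Input:** query $f$, dataset $D$, scales $\sigma_1,\dots,\sigma_n$, truncation set $K$.
>
> 1. Draw independent $\xi_i\sim N_{\mathbb Z}(0,\sigma_i^2)$.
> 2. If $f(D)+\xi\notin K$, go back to step 1.
> 3. Return $f(D)+\xi$.

When $f(D)=\theta$, the output has law
$$P_\theta(x)=\frac{e^{-\|x-\theta\|^2/2}}{Z_K(\theta)}\quad(x\in K),\qquad Z_K(\theta)=\sum_{x\in K}e^{-\|x-\theta\|^2/2}.$$
We use these formulas for all $\theta\in\mathbb R^n$.

Our results concern this law, so any exact sampler may replace the loop. The loop itself can be very slow. Its running time also depends on the data and must not be released [2].

### 3.2 Main Result

**Theorem 3.1.** *Consider any system, with Graver norm $g$.*

*(a) For every truncation set, query and choice of scales, Algorithm 1 is $(\alpha,\,g\alpha\rho_0)$-RDP at every integer $\alpha\ge2$.*

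*(b) For this system, (a) becomes false if $g$ is replaced by any smaller number. It fails already for $\alpha=2$ and a query in which neighbors change one count by one.*

*Proof.* (a) Let $\theta$ and $\theta-v$ be the query values on two neighbors, and put $H(t)=\ln Z_K(\theta+tv)$. Completing the square gives
$$\alpha\|x-\theta\|^2+(1-\alpha)\|x-\theta+v\|^2=\|x-\theta-(\alpha-1)v\|^2-\alpha(\alpha-1)\|v\|^2 .$$
Hence, for every real $\alpha>1$,
$$D_\alpha(P_\theta\|P_{\theta-v})=\frac{\alpha\|v\|^2}2+\frac{H(\alpha-1)+(\alpha-1)H(-1)-\alpha H(0)}{\alpha-1}.\tag{1}$$
For integer $\alpha$, the last numerator equals
$$\sum_{j=0}^{\alpha-2}(\alpha-1-j)\,\big[H(j+1)-2H(j)+H(j-1)\big].$$
By Theorem 3.2 below, each bracket is at most $(g-1)\sum_i|v_i|/\sigma_i^2$. The coefficients sum to $\alpha(\alpha-1)/2$. Since $|v_i|\le v_i^2$ for integers,
$$D_\alpha(P_\theta\|P_{\theta-v})\le\frac\alpha2\sum_i\frac{v_i^2+(g-1)|v_i|}{\sigma_i^2}\le g\alpha\rho_0 .\tag{2}$$

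(b) Take a primitive $z$ with $z_i=g$. Suppose first that $z$ has no other nonzero coordinate. Then $e_i\sqsubseteq z$, so $g=1$. The line $K=\mathbb Ze_i$ is a truncation set. With $v=e_i$, the function $H$ is constant on the integers, and (1) gives $D_2=2\rho_0$.

Otherwise take $K=\{x\in L:x\sqsubseteq z\}=\{0,z\}$, which is a truncation set. Its log-odds are
$$\ln\frac{P_\theta(z)}{P_\theta(0)}=\sum_j\frac{z_j(\theta_j-z_j/2)}{\sigma_j^2}.\tag{3}$$
Choose $\theta\in\mathbb Z^n$ so that term $i$ is positive and all other terms with $z_j\ne0$ are negative. Then choose the scales so that the sum vanishes. Now $P_\theta$ is a fair coin, and $P_{\theta+e_i}$ has log-odds $r=g/\sigma_i^2$.

The divergence of a fair coin from a coin with log-odds $r$ is
$$d_\alpha(r)=\ln\cosh\frac r2+\frac1{\alpha-1}\ln\cosh\frac{(\alpha-1)r}2 .\tag{4}$$
For a query with the two values $\theta$ and $\theta+e_i$, we have $r=2g\rho_0$. Shrinking all scales by a common factor keeps $P_\theta$ fair and sends $r$ to infinity. Since $d_2(r)\ge r-2\ln2$, the ratio $D_2/(2\rho_0)$ tends to $g$. ∎

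The two-point example also shows that (a) cannot be extended to $1<\alpha<2$, because $d_\alpha(r)/r\to1$. Section 4 treats all real orders. We now prove the inequality used above.

**Theorem 3.2.** *Let $K$ be a truncation set of a system with Graver norm $g$, and let $\theta\in\mathbb R^n$. Then*
$$\ln\frac{Z_K(\theta+u)Z_K(\theta-u)}{Z_K(\theta)^2}\le(g-1)\sum_i\frac{|u_i|}{\sigma_i^2}\qquad(u\in\mathbb Z^n),\tag{5}$$
$$\ln\frac{Z_K(\theta+u)Z_K(\theta-u)}{Z_K(\theta)^2}\le\frac{g^2}4\sum_{i:\,u_i\neq0}\frac1{\sigma_i^2}\qquad(u\in\mathbb R^n).\tag{6}$$

*Proof.* By intersecting $K$ with growing boxes and passing to the limit, we may assume that $K$ is finite. We apply Theorem 3.3 below to the family of all finite truncation sets of the system. If $s\in K+K$, then $Es=2c$, and
$$s-K=\{x\in\mathbb Z^n:\ Ex=c,\ As-b\le Ax\le As-a\}.$$
So $K\cap(s-K)$ is again in the family.

Given $x,y\in K$, take $x',y'$ from Theorem 3.4 below. Fix a coordinate $i$, and put $d=x_i-y_i$ and $w=|x_i'-y_i'|$. Then $w\le\min\{|d|,g\}$. Also $w\equiv d\pmod 2$, because the two pairs have the same sum. We bound $T=w^2-(d-2u_i)^2$.

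For real $u_i$, we have $T\le g^2$, and $T\le0$ if $u_i=0$. For integer $u_i$ there are three cases.

**I. $w\le1$.** By parity, $|d-2u_i|\ge w$. So $T\le0$.

**II. $w\ge2|u_i|$.** Here $|d-2u_i|\ge w-2|u_i|\ge0$. So $T\le4w|u_i|-4u_i^2\le4(g-1)|u_i|$.

**III. $2\le w<2|u_i|$.** Here $T\le w^2\le2w(w-1)\le4(g-1)|u_i|$.

Divide by $\sigma_i^2$ and sum over $i$. This verifies hypothesis (7) of Theorem 3.3, with $\tau$ equal to the right side of (5) or (6). ∎

The next theorem uses no linear or integer structure.

**Theorem 3.3 (Reduction to zero noise).** *Let $\mathcal K$ be a family of nonempty finite subsets of $\mathbb R^n$ such that $K\cap(s-K)\in\mathcal K$ whenever $K\in\mathcal K$ and $s\in K+K$. Fix $u\in\mathbb R^n$ and $\tau\ge0$. Suppose that for all $K\in\mathcal K$ and $x,y\in K$ there are $x',y'\in K$ with*
$$x'+y'=x+y,\qquad \|x'-y'\|^2\le\|x-y-2u\|^2+4\tau.\tag{7}$$
*Then $Z_K(\theta+u)Z_K(\theta-u)\le e^\tau Z_K(\theta)^2$ for all $K\in\mathcal K$ and $\theta\in\mathbb R^n$.*

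*Proof.* Write $K_s=K\cap(s-K)$. For $\beta>0$, define
$$Z_{K,\beta}(\theta)=\sum_{x\in K}e^{-\beta\|x-\theta\|^2/2},\qquad R_\beta(K,\theta)=\frac{Z_{K,\beta}(\theta+u)Z_{K,\beta}(\theta-u)}{Z_{K,\beta}(\theta)^2}.$$
If $x+y=s$, the parallelogram law gives
$$\|x-\theta-u\|^2+\|y-\theta+u\|^2=2\|s/2-\theta\|^2+2\|x-s/2-u\|^2 .$$
Grouping the pairs $(x,y)\in K^2$ by their sum, we obtain
$$Z_{K,\beta}(\theta+u)Z_{K,\beta}(\theta-u)=\sum_{s\in K+K}e^{-\beta\|s/2-\theta\|^2}\,Z_{K_s,2\beta}(s/2+u).$$
The same identity holds with $0$ in place of $u$. A ratio of positive sums is at most the largest ratio of corresponding terms. So there is an $s\in K+K$ with
$$R_\beta(K,\theta)\le\frac{Z_{K_s,2\beta}(s/2+u)}{Z_{K_s,2\beta}(s/2)}.\tag{8}$$
We use (8) in two ways.

First, let $x\in K_s$ and $y=s-x$, and take $x',y'$ from (7). Then $x'\in K_s$, and the term of $x$ in the numerator of (8) is
$$e^{-\beta\|x-y-2u\|^2/4}\le e^{\beta\tau}e^{-\beta\|x'-y'\|^2/4}\le e^{\beta\tau}Z_{K_s,2\beta}(s/2).$$
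Summing over $x$ gives a crude bound, valid for all $K\in\mathcal K$, $\theta$ and $\beta$:
$$R_\beta(K,\theta)\le|K|\,e^{\beta\tau}.\tag{9}$$

Second, $K_s$ is symmetric about $s/2$, so $Z_{K_s,2\beta}(s/2+u)=Z_{K_s,2\beta}(s/2-u)$. Thus (8) says that
$$R_\beta(K,\theta)\le R_{2\beta}(K_s,s/2)^{1/2}.$$
Apply this $j$ times, starting from $\beta=1$. We obtain a subset $K'\subseteq K$ in $\mathcal K$ and a point $\theta'$ such that, by (9),
$$R_1(K,\theta)\le R_{2^j}(K',\theta')^{2^{-j}}\le|K|^{2^{-j}}e^\tau .$$
Let $j\to\infty$. ∎

It remains to supply the exchange property, which follows from the standard decomposition into primitive vectors.

**Theorem 3.4.** *Let $K$ be a truncation set and $x,y\in K$. There are $x',y'\in K$ with $x'+y'=x+y$ and $|x_i'-y_i'|\le\min\{|x_i-y_i|,g\}$ for all $i$.*

*Proof.* Consider the pairs $x',y'\in K$ with sum $x+y$ and $|x_i'-y_i'|\le|x_i-y_i|$ for all $i$. Choose one for which $z=x'-y'$ has least $\ell_1$-norm.

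Suppose $|z_i|>g$ for some $i$. Since $z\in L$ is a sum of primitive vectors below it, some primitive $h\sqsubseteq z$ has $h_i\ne0$. Then $0<|h_i|<|z_i|$. The points $x'-h$ and $y'+h$ lie in $K$: they satisfy the equations, and the value of each row of $A$ on them lies between its values on $x'$ and $y'$. Their difference $z-2h$ has $|z_j-2h_j|\le|z_j|$ for all $j$, strictly for $j=i$. This contradicts minimality. ∎

### 3.3 When Truncation Is Free

Call a system *free* if Algorithm 1 is $(\alpha,\alpha\rho_0)$-RDP at all integers $\alpha\ge2$, for all its truncation sets, queries and scales.

**Corollary 3.5.** *A system is free if and only if $g=1$. This holds in each of the following cases.*

1. *The matrix formed by the rows of $E$ and $A$ is totally unimodular, meaning that all its minors lie in $\{0,\pm1\}$.*
2. *Every row has the form $\pm x_i$ or $\pm x_i\pm x_j$.*

*Proof.* The equivalence is Theorem 3.1. For the two cases, let $z$ be primitive.

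In case 1, consider the real vectors $y$ with $Ey=0$ for which each $(Ay)_j$ is zero or has the sign of $(Az)_j$. They form a pointed cone containing $z$. An extreme ray of this cone is determined by $n-1$ independent rows. By Cramer's rule it contains a nonzero integer vector $h$ such that each $(Ah)_j$ is zero or, up to sign, an $n\times n$ minor. So $Ah$ has entries in $\{0,\pm1\}$ and $h\sqsubseteq z$. Hence $z=h$.

In case 2, the vector $h$ with $h_i=\operatorname{sign}(z_i)$ lies in $L$ and satisfies $h\sqsubseteq z$, as one checks row by row. Again $z=h$. ∎

The first case includes network flows and two-way tables with bounds on cells and margins. It also includes bounds on sums over two hierarchies of nested sets, such as a geographic and a demographic one [23]. The sums may be measured as extra coordinates with their own scales, since appending unit columns preserves total unimodularity.

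Outside these cases, $g$ may or may not grow with the dimension.

- For $m$ arbitrary counting constraints together with bounds on cells, $g\le(2m+1)^m$ for every $n$. This follows from the $\ell_1$ bound on Graver elements in [11], after adding slack variables.
- The equations $y_j=x_j$ and $x_{j+1}=x_j+y_j$, for $1\le j\le m$, give $g=2^m$.
- For $r\times c\times3$ tables with all two-way margins fixed, every Markov basis has entries that are unbounded as $r$ and $c$ grow [8]. The Graver basis is a Markov basis, so $g$ is unbounded.

## 4 Calibrated Truncated Gaussian Mechanism

The factor $g$ in Theorem 3.1 is approached when the noise is small. This section finds the loss at every noise level and every real order.

### 4.1 Algorithm Description

> **Algorithm 2: Calibrated truncated Gaussian mechanism**
>
> **Input:** integer query $f$ of Euclidean sensitivity $\Delta$, dataset $D$, budget $\rho$, truncation set $K$ of a system with Graver norm at most $g$.
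>
> 1. Set $\sigma^2=\dfrac{\Delta^2}{2\rho}\,(1+g\sqrt\rho)$.
> 2. Return the output of Algorithm 1 with all scales equal to $\sigma$.

Without truncation one would take $\sigma^2=\Delta^2/2\rho$. The extra variance is therefore negligible when $g\sqrt\rho\ll1$.

### 4.2 Main Result

We use the elementary inequalities
$$\ln\cosh y\ge\sqrt{1+y^2}-1\ge\frac{y^2}{2+y}\qquad(y\ge0).\tag{10}$$
The first follows by comparing derivatives and using $\sinh y\ge y$. The second follows from $\sqrt{1+y^2}\le1+y$.

**Theorem 4.1.** *On every system of Graver norm at most $g$, Algorithm 1 has the following guarantees.*

*(a) It is $\rho$-zCDP whenever $\rho_0\le\rho/(1+g\sqrt\rho)$. In particular, Algorithm 2 is $\rho$-zCDP. Algorithm 1 is also always $(2\rho_0+g^2\rho_0^2)$-zCDP.*

*(b) It is $(\alpha,(\alpha+3g)\rho_0)$-RDP for every real $\alpha>1$. Hence, for $0<\delta<1$, it is $(\epsilon,\delta)$-DP with*
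$$\epsilon=\rho_0+2\sqrt{\rho_0\ln(1/\delta)}+3g\rho_0 .$$

*(c) If $g=1$, it is $(\rho_0+\rho_0^2)$-zCDP.*

*Proof.* Keep the notation of (1), and set $\eta=g^2\rho_0/2$. Since $v$ is an integer vector, $\sum_{i:v_i\ne0}\sigma_i^{-2}\le\|v\|^2\le2\rho_0$. So (6) gives
$$H(t+u)+H(t-u)-2H(t)\le\eta\qquad(t,u\in\mathbb R).\tag{11}$$
The function
$$\Lambda(t)=H(t)+\tfrac12t^2\|v\|^2=\ln\sum_{x\in K}e^{-\|x-\theta\|^2/2+t\langle x-\theta,v\rangle}$$
is smooth and convex, and (1) becomes
$$D_\alpha(P_\theta\|P_{\theta-v})=\frac{\Lambda(\alpha-1)-\Lambda(0)}{\alpha-1}+\Lambda(-1)-\Lambda(0).\tag{12}$$
By Taylor's theorem, a uniform bound $\Lambda''\le2\rho$ makes (12) at most $\alpha\rho$.

(a) Let $X,X'$ be independent with law $P_{\theta+tv}$, and let $W=\langle X-X',v\rangle$. Then
$$\mathbb EW^2=2\Lambda''(t),\qquad \ln\mathbb E\cosh(uW)=\Lambda(t+u)+\Lambda(t-u)-2\Lambda(t).$$
The function $y\mapsto\cosh\sqrt y$ is convex. Jensen's inequality and (10) give
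$$\sqrt{1+2u^2\Lambda''(t)}-1\le\Lambda(t+u)+\Lambda(t-u)-2\Lambda(t).\tag{13}$$
By (11), the right side is at most $\eta+w$, where $w=2\rho_0u^2$. Therefore
$$\Lambda''(t)\le\rho_0\,\frac{(1+\eta+w)^2-1}{w}.$$
Choose $u$ so that $w=\sqrt{\eta^2+2\eta}$. This gives $\Lambda''\le2\rho_0F$, where $F=1+\eta+\sqrt{\eta^2+2\eta}$. So the mechanism is $\rho_1$-zCDP with $\rho_1=\rho_0F$.

Now $F+1/F=2+2\eta$, which gives $\rho_1\le2\rho_0+g^2\rho_0^2$. It also gives $(F-1)^2=2\eta F=g^2\rho_1$, and so $\rho_0=\rho_1/(1+g\sqrt{\rho_1})$. This expression increases with $\rho_1$, so the hypothesis implies $\rho_1\le\rho$.

(b) Fix $t_+\ge\alpha-1$ and $t_-\ge1$. Let $\varphi$ be the chord of $H$ over $[-t_-,t_+]$ minus $H$. It vanishes at both endpoints and attains its maximum $m$ at some point $t$. Let $u$ be the distance from $t$ to the nearer endpoint. One of $\varphi(t\pm u)$ is zero and the other is at most $m$, so (11) gives
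$$m\le2\varphi(t)-\varphi(t+u)-\varphi(t-u)\le\eta.$$
In particular $\varphi(0)\le\eta$, which rearranges to
$$\frac{H(t_+)-H(0)}{t_+}+\frac{H(-t_-)-H(0)}{t_-}\le\eta\Big(\frac1{t_+}+\frac1{t_-}\Big).$$
By convexity of $\Lambda$, the divergence (12) is at most
$$\frac{\Lambda(t_+)-\Lambda(0)}{t_+}+\frac{\Lambda(-t_-)-\Lambda(0)}{t_-}\le\rho_0(t_++t_-)+\eta\Big(\frac1{t_+}+\frac1{t_-}\Big).$$
Take $t_+=\alpha-1+g$ and $t_-=1+g$. The bound is then at most $(\alpha+2g)\rho_0+2\eta/g=(\alpha+3g)\rho_0$. The DP statement follows from Lemma 2.3 with $\alpha-1=\sqrt{\ln(1/\delta)/\rho_0}$.

(c) Take $u=1$ in (13). By (5), the right side is at most $2\rho_0$. So $\Lambda''\le2(\rho_0+\rho_0^2)$. ∎

The dependence on $g$ has the right order for every system.

**Theorem 4.2.** *Consider any system with Graver norm $g$, and let all scales equal $\sigma$. There are a truncation set and a query of sensitivity one for which the following hold.*

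*(a) For every $\alpha>1$, the Rényi divergence between two neighbors is at least $\frac1{36}\min\{\alpha g^2/\sigma^4,\ g/\sigma^2\}$.*

*(b) If Algorithm 1 is $\rho$-zCDP with $\rho\le1$, then $\sigma^2\ge g/(8\sqrt\rho)$.*

*(c) If it is $(\epsilon,\delta)$-DP with $\delta<\frac12$, then $\epsilon\ge g/(4\sigma^2)+\ln(1-2\delta)$.*

*Moreover, suppose that $E$ has no rows. Let $R$ be the supremum of the order-$\alpha$ divergence between neighbors, over all truncation sets and all queries of sensitivity one. Then*
$$\frac B{40}\le R\le\frac{3B}2,\qquad B=\frac\alpha{\sigma^2}+\min\Big\{\frac{\alpha g^2}{\sigma^4},\frac g{\sigma^2}\Big\}.$$

*Proof.* Take a primitive $z$ with $z_i=g$, and let $K=\{0,z\}$. The entries of $z$ have greatest common divisor $1$. So some $\theta\in\mathbb Z^n$ makes the log-odds (3) equal to $0$ or $-1/(2\sigma^2)$. At $\theta'=\theta+e_i$ they are at least $(g-\frac12)/\sigma^2$. Put $r=g/(2\sigma^2)$. The event $S=\{0\}$ satisfies
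$$P_\theta(S)\ge\frac12,\qquad P_{\theta'}(S)\le\frac1{1+e^r}.\tag{14}$$

There is an affine map sending $P_\theta(S)$ to $\frac12$ and $P_{\theta'}(S)$ to $1/(1+e^r)$. By (14) it has slope in $(0,1]$ and maps $[0,1]$ into itself, so it is a random post-processing of the indicator of $S$. Hence, by (4) and (10),
$$D_\alpha(P_\theta\|P_{\theta'})\ge d_\alpha(r)\ge\frac{\alpha r^2}{8+2\alpha r}=\frac{\alpha g^2}{4\sigma^2(8\sigma^2+\alpha g)}.$$
This proves (a). The middle inequality holds for every $r\ge0$. Letting $\alpha\downarrow1$ in it and solving the quadratic inequality, we get, for $\rho\le1$,
$$d_\alpha(r)\le\alpha\rho\ \text{ for all }\alpha>1\quad\Longrightarrow\quad |r|\le\rho+\sqrt{\rho^2+8\rho}\le4\sqrt\rho .\tag{15}$$
This proves (b). For (c), use $1+e^r\ge2e^{r/2}$ in (14) to get $\frac12\le\frac12e^{\epsilon-r/2}+\delta$.

If $E$ has no rows, then $\mathbb Z^n$ is a truncation set. Its divergence is $\alpha/2\sigma^2$ at integer orders by (1), and its Kullback–Leibler divergence is $1/2\sigma^2$. So $R\ge\lfloor\alpha\rfloor/2\sigma^2\ge\alpha/4\sigma^2$. Together with (a), this gives $B\le40R$. The upper bound follows from Theorem 4.1(a) and (b) with $\rho_0=1/2\sigma^2$. ∎

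In these examples the true answers may lie outside $K$. Requiring them to be valid does not remove the dependence on $g$.

**Theorem 4.3.** *For every even $g$ and every $\sigma$, some system of Graver norm $g$ has a truncation set $K$ and a query of sensitivity one with values in $K$ for which (a)–(c) of Theorem 4.2 hold.*

*Proof.* Use variables $(x_1,x_2,y_1,\dots,y_M)$ and put $\ell=x_1-gx_2$. There are no equations. The rows of $A$ are the coordinates, $\ell$, and the forms $y_j+\ell$.

We first compute the Graver norm. The vector $(g,1,0,\dots,0)$ is primitive. Conversely, let $z=(x_1,x_2,y)$ be primitive and not a signed unit vector in a $y$-coordinate. Then each $y_j$ lies between $0$ and $-\ell(z)$, since otherwise such a unit vector lies below $z$. In particular $(x_1,x_2)\ne0$. Changing sign if needed, assume $x_2\ge0$, and set
$$(h_1,h_2)=\begin{cases}(\operatorname{sign}x_1,\ 0)&\text{if }x_2=0,\\(\min\{\max\{x_1,0\},g\},\ 1)&\text{if }x_2\ge1.\end{cases}$$
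The values of the forms $x_1,x_2,\ell$ on $h$ lie between $0$ and their values on $z$, and $|\ell(h)|\le g$. Let the $y_j$-coordinate of $h$ be whichever of $y_j$ and $-\ell(h)$ has smaller absolute value. Then $0\ne h\sqsubseteq z$. So $z=h$, and all its entries are at most $g$ in absolute value.

Now define $K$ by $0\le x_2\le1$, $\ell\ge0$, $y_j\ge0$ and $y_j+\ell\le g$. Both $\theta=(g/2,0,\dots,0)$ and $\theta'=\theta+e_1$ lie in $K$. Summing over $y$ multiplies the weight of $(x_1,x_2)$ by
$$\Big(\sum_{t=0}^{g-\ell}e^{-t^2/2\sigma^2}\Big)^M .$$
As $M\to\infty$, both laws concentrate on $\ell=0$, that is, on $(x_1,x_2)\in\{(0,0),(g,1)\}$. The log-odds of $x_2=1$ tend to $-1/(2\sigma^2)<0$ under $\theta$, and to $(g-\frac12)/\sigma^2>g/(2\sigma^2)$ under $\theta'$. So for large $M$, (14) holds with $S=\{x_2=0\}$. The proofs of (a)–(c) used only (14). ∎

## 5 Truncated Mechanisms with Other Noise

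This section compares Gaussian noise with Laplace noise and with every other integer noise.

### 5.1 Algorithm Description

For a probability distribution $p$ on $\mathbb Z$, the *$p$-mechanism* is Algorithm 1 with the $\xi_i$ drawn independently from $p$. A *$k$-count query* is an integer query whose values on neighbors differ in at most $k$ coordinates, each by one.

Let $V(k,g,\rho)$ be the infimum of the variance of $p$ over all $p$ whose mechanism is $\rho$-zCDP for every $k$-count query and every truncation set of every system with Graver norm at most $g$.

### 5.2 Main Result

**Theorem 5.1.** *For all integers $k,g\ge1$ and all $0<\rho\le1$,*
$$\frac1{71}\cdot\frac k\rho\min\{1+g\sqrt\rho,\ k\}\ \le\ V(k,g,\rho)\ \le\ 4\cdot\frac k\rho\min\{1+g\sqrt\rho,\ k\}.$$
*The upper bound is achieved by discrete Gaussian or discrete Laplace noise.*

*Proof.* Algorithm 2 with $\Delta^2=k$ uses noise of variance at most $k(1+g\sqrt\rho)/2\rho$.

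Laplace noise $p(t)\propto e^{-|t|/\lambda}$ has variance $1/(2\sinh^2\frac1{2\lambda})\le2\lambda^2$. Between neighbors, each unnormalized weight changes by a factor of at most $e^{k/\lambda}$, and so does their sum over any set $K$. The mechanism is therefore $(2k/\lambda,0)$-DP. With $\lambda^2=2k^2/\rho$, it is $\rho$-zCDP and its noise has variance at most $4k^2/\rho$. This proves the upper bound.

For the lower bound, let $p$ be admissible, with mean $\mu$ and finite variance $V$. Privacy without truncation forces $p>0$ everywhere. For an integer $h\ge1$, put $C_h=\sum_tp(t+h)^2/p(t)$. The Cauchy–Schwarz inequality gives the Hammersley–Chapman–Robbins bound
$$h^2=\Big(\sum_t(t-\mu)\big(p(t+h)-p(t)\big)\Big)^2\le V\,(C_h-1).\tag{16}$$
Taking $K=\mathbb Z^k$ and $\alpha=2$ gives $k\ln C_1\le2\rho$. Since $2\rho/k\le2$, it follows that
$$V\ge\frac1{e^{2\rho/k}-1}\ge\frac k{7\rho}.\tag{17}$$

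Next fix $1\le h\le g$. On variables $(x,y,w,w')\in\mathbb Z^k\times\mathbb Z^k\times\mathbb Z\times\mathbb Z$, impose
$$x_j=hw,\qquad y_j=hw',\qquad w+w'=1,\qquad 0\le w\le1.$$
Write $\mathbf 1$ for the all-ones vector in $\mathbb Z^k$. The lattice $L$ is generated by $(h\mathbf 1,-h\mathbf 1,1,-1)$, so the Graver norm is $h$. The truncation set consists of $(h\mathbf 1,0,1,0)$ and $(0,h\mathbf 1,0,1)$.

For any integer $t$, the query value $(-t\mathbf 1,-t\mathbf 1,0,0)$ makes these two points equally likely. The neighboring value $(-(t+1)\mathbf 1,-t\mathbf 1,0,0)$ gives log-odds
$$k\big(\psi(t+1)-\psi(t)\big),\qquad\text{where }\psi(t)=\ln\frac{p(t+h)}{p(t)}.$$
By (15), $|\psi(t+1)-\psi(t)|\le\omega$ for all $t$, where $\omega=4\sqrt\rho/k$. Hence $\psi(t)\le\psi(t+h)+h\omega$, that is,
$$\frac{p(t+h)^2}{p(t)}\le e^{h\omega}\,p(t+2h).$$
Summing over $t$ gives $C_h\le e^{h\omega}$. By (16), $V\ge h^2/(e^{h\omega}-1)$.

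If $\omega\le1$, choose $h=\min\{g,\lfloor1/\omega\rfloor\}$. Then $e^{h\omega}-1\le2h\omega$ and $h\ge\min\{g,1/(2\omega)\}$, so
$$V\ge\frac h{2\omega}\ge\frac k{64\rho}\min\{g\sqrt\rho,\ k\}.$$
If $\omega>1$, then $k\le3$, and the same lower bound on $V$ follows from (17). Combining it with (17) gives
$$71V\ge\frac k\rho\big(1+\min\{g\sqrt\rho,k\}\big)\ge\frac k\rho\min\{1+g\sqrt\rho,\ k\}.\qquad∎$$

## 6 Conclusion

The worst-case privacy cost of conditioning discrete Gaussian noise on integer linear constraints is governed by their Graver norm $g$. At integer Rényi orders the worst-case factor is exactly $g$, so there is no loss for hierarchical counts, two-way tables or flows. For other systems, a variance inflation of $1+g\sqrt\rho$ restores $\rho$-zCDP. No other independent and identically distributed noise improves on this by more than a constant until $g\sqrt\rho$ exceeds the number of counts one person can change. Beyond that point Laplace noise is optimal up to a constant.

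We have not studied the bias of the conditioned output or the cost of sampling it. Recent approximate counting algorithms for tables and flows with log-concave weights [6] are a natural starting point for the sampling problem.

## References

[1] J. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*, 2022.

[2] J. Awan and V. Rao. Privacy-aware rejection sampling. *JMLR*, 2023.

[3] A. Barvinok. Brunn–Minkowski inequalities for contingency tables and integer flows. *Advances in Mathematics* 211, 2007.

[4] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[5] C. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.

[6] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

[7] P. Csikvári and A. Imolay. Covers, orientations and factors. arXiv:1905.06678.

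[8] J. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *Journal of Symbolic Computation* 41, 2006.

[9] P. Dharangutte, J. Gao, R. Gong and F.-Y. Yu. Integer subspace differential privacy. arXiv:2212.00936.

[10] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[11] F. Eisenbrand, C. Hunkenschröder and K.-M. Klein. Faster algorithms for integer programs with block structure. ICALP, 2018.

[12] J. Fu, Z. Sun, H. Liu and Z. Chen. Truncated Laplace and Gaussian mechanisms of RDP. arXiv:2309.12647.

[13] R. Gong and X.-L. Meng. Congenial differential privacy under mandated disclosure. arXiv:2008.10202.

[14] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. arXiv:2203.00263.

[15] S. Gopi, Y. T. Lee, D. Liu, R. Shen and K. Tian. Private convex optimization in general norms. arXiv:2207.08347.

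[16] J. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming* 9, 1975.

[17] N. Holohan, S. Antonatos, S. Braghin and P. Mac Aonghusa. The bounded Laplace mechanism in differential privacy. *Journal of Privacy and Confidentiality* 10, 2020.

[18] S. Hu, S. Mahloujifar, V. Smith, K. Chaudhuri and C. Guo. Privacy amplification for the Gaussian mechanism via bounded support. arXiv:2403.05598.

[19] J. Leake and M. Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917.

[20] E. Lieb. Gaussian kernels have only Gaussian maximizers. *Inventiones Mathematicae* 102, 1990.

[21] I. Mironov. Rényi differential privacy. CSF, 2017.

[22] O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics* 31, 2017.

[23] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

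[24] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60, 2014.
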